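\documentclass[a4paper, reqno]{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amssymb, stmaryrd, mathtools}
\usepackage[colorlinks]{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\stb}{\mathcal{I}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sub}[2]{\mathrm{Sub}(#1, #2)}
\newcommand{\flatten}[1]{\llbracket #1\rrbracket}
\newcommand{\defi}[1]{\textit{#1}}
\DeclareMathOperator{\las}{las}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\KG}{KG}

\title[The $k$-point bound and finite subgraphs]{On the $k$-point bound and the
  finite subgraphs of a topological packing graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

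\subjclass[2010]{52C17, 90C22}


\begin{document}

\begin{abstract}
  We prove that the finite subgraphs of a compact topological packing graph do
  not determine its $k$-point bound.  For independence number~$a \geq 2$, the
  possible sequences of $k$-point bounds are exactly the nonincreasing sequences
  that equal~$a$ for~$k > a$.  All of them occur for graphs with the same finite
  induced subgraphs, each of which is perfect.  We also give, for any fixed step
  of the $k$-point or the Lasserre hierarchy, convex bodies for which this step
  exceeds the packing number by an arbitrarily large factor, although the theta
  number of a finite subset never exceeds it.
\end{abstract}

\maketitle


\section{Introduction}

De Laat and Vallentin~\cite{LaatV2015} defined the Lasserre hierarchy for
\defi{topological packing graphs}, that is, graphs on a Hausdorff space in which
each finite clique lies inside an open clique.  The $k$-point bound of de Laat,
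Machado, Oliveira, and Vallentin~\cite{LaatMOV2022} is a cheaper hierarchy for
the same graphs, modeled on work of Gvozdenović, Laurent, and
Vallentin~\cite{GvozdenovicLV2009}.  Bekker and Oliveira~\cite{BekkerO2023} (see
also~\cite[Chapter~7]{Bekker2026}) proved that, if the vertex set is compact,
then it equals the independence number~$\alpha$ from~$k = \alpha + 2$ on.

Both hierarchies use the topology, since their variables are measures and their
certificates are continuous kernels.  One can instead ignore the topology and
take the supremum of the bound over the finite induced subgraphs.  Cohn and
Salmon~\cite{CohnS2021} studied these discrete bounds.  They showed that, for
sphere packings in growing containers, the discrete and the topological Lasserre
bounds give the same limiting density; Cohn, de Laat, and Salmon~\cite[proof of
Theorem~2.4]{CohnLS2022} use the analogous statement for the three-point bound.
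If the two versions agreed on every compact packing graph, then convergence
would follow formally from the finite case.  How much, then, do the finite
subgraphs say about the $k$-point bound?

This note shows that, even if all finite induced subgraphs are perfect, the
bounds with~$k \leq \alpha$ can be any nonincreasing sequence of real numbers
that are at least~$\alpha$ (Theorem~\ref{thm:profile} below).  For such graphs
the Lasserre hierarchy can be arbitrarily bad up to step~$\alpha/2$
(Theorem~\ref{thm:lasserre}).  Both ranges are best possible.  Unbounded gaps
occur at every step also for ordinary sphere packings with centers in a convex
body (Theorem~\ref{thm:convex}).

The closest earlier examples come from measurable combinatorics, where acyclic
graphs with a large Hoffman bound are known; see Conley and
Kechris~\cite{ConleyK2013}, and Higgins, Spaas, and
Tenenbaum~\cite{HigginsST2026} for a recent account of this bound.  In essence
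they give a gap for~$k = \alpha = 2$, which the three-point bound already
closes.  To reach higher steps we remove cliques and chordless cycles by passing
to finite covers, an idea of Hodkinson and Otto~\cite{HodkinsonO2003} and
Otto~\cite{Otto2012}.  Our covers come from the parity constraints of
Tseitin~\cite{Tseitin1968}, which Cai, Fürer, and Immerman~\cite{CaiFI1992} and
Grigoriev~\cite{Grigoriev2001b} also used for lower bounds.  The main new
ingredient is Lemma~\ref{lem:twist}, by which the semidefinite constraints
survive infinitely many covers with no loss in the objective value.


\section{Preliminaries}

\subsection{Packing graphs}%
\label{sec:packing}

We write~$[n] = \{1, \ldots, n\}$ and~$(z)_j = z(z-1)\cdots(z-j+1)$.  As
in~\cite{BekkerO2023}, the subsets of~$V$ with at most~$k$ elements form the
set~$\sub{V}{k}$.  If~$V$ is a topological space, then~$\sub{V}{k}$ carries the
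quotient topology coming from~$V^k$, with~$\emptyset$ as an isolated point.  For
a packing graph on~$V$, the subspaces~$\stb_k$ and~$\stb_{=k}$ consist of the
independent sets with at most~$k$ and exactly~$k$ elements.  If~$V$ is compact,
then so is~$\stb_k$, and cardinality is a continuous function on
it~\cite[Lemmas~1 and~2]{LaatV2015}.

Our graphs will have the following form.  The vertex set is the disjoint union
of compact metrizable spaces~$V_1$, \dots,~$V_n$, each of which is a clique, and
for~$i \neq j$ the nonadjacent pairs form a closed subset of~$V_i \times V_j$.
Such a graph is a compact packing graph, since the union of small enough
neighborhoods of the vertices of a finite clique is again a clique.

\subsection{Chordal graphs and Kneser graphs}

A graph, finite or not, is \defi{chordal} if it has no induced cycle of length
at least~$4$.  A finite chordal graph and its complement are perfect.  Moreover,
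a finite chordal graph has a \defi{clique tree}: a tree whose nodes are the
maximal cliques and in which the nodes containing any given vertex form a
subtree.  See Golumbic~\cite[Chapters~3 and~4]{Golumbic1980} for these facts.

For~$m \geq 2r$, the \defi{Kneser graph}~$\KG(m, r)$ has the $r$-subsets
of~$[m]$ as vertices, two of them being adjacent if they are disjoint.  The
eigenvalues of its adjacency matrix, divided by the degree, lie
in~$[-r/(m-r), 1]$; see Lovász~\cite{Lovasz1979}.


\section{The \texorpdfstring{$k$}{k}-point bound and finite subgraphs}

Let~$G = (V, E)$ be a compact topological packing graph and let~$k \geq 2$.
Call a function~$F\colon \stb_1^2 \times \stb_{k-2} \to \R$ \defi{admissible} if
it is continuous and~$F(\cdot, \cdot, Q)$ is a positive-semidefinite kernel for
each~$Q$.  For~$I \in \stb_k$ set
\[
  (\Bcal_k F)(I) = \sum_{Q \in \sub{I}{k-2}}\
  \sum_{\substack{S, T \in \sub{I}{1}\\Q \cup S \cup T = I}} F(S, T, Q).
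\]
The \defi{$k$-point bound}~$\Delta_k(G)$, in the formulation
of~\cite{BekkerO2023}, is the supremum of~$\nu(\stb_{=1})$ over the nonnegative
Radon measures~$\nu$ on~$\stb_k$ such that~$\nu(\{\emptyset\}) = 1$
and~$\int \Bcal_k F\, d\nu \geq 0$ for all admissible~$F$.

For~$t \geq 1$, the \defi{Lasserre bound}~$\las_t(G)$ of~\cite{LaatV2015} is
defined in the same way with measures on~$\stb_{2t}$.  The constraint is
now~$\int \Acal_t F\, d\nu \geq 0$ for all continuous positive-semidefinite
kernels~$F\colon \stb_t^2 \to \R$, where
\[
  (\Acal_t F)(I) = \sum_{\substack{S, T \in \sub{I}{t}\\S \cup T = I}} F(S, T).
\]
Both sequences of bounds are nonincreasing and at least~$\alpha(G)$.

If~$W \subseteq V$ is compact, then a feasible measure for the induced
subgraph~$G[W]$ is also feasible for~$G$.  In particular,
\[
  \alpha(G) \leq \sup\{\, \Delta_k(G[U]) : \text{$U \subseteq V$ finite}\,\}
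  \leq \Delta_k(G),
\]
and likewise for~$\las_t$.  For a finite graph all these bounds are at most the
theta number, which is at most the clique cover number~\cite{Lovasz1979}.  So
the first inequality is an equality, at every step of both hierarchies, whenever
each finite set of vertices can be covered by~$\alpha(G)$ cliques.  This is the
case for all graphs constructed in the next three theorems.

\begin{theorem}%
  \label{thm:profile}
  For an integer~$a \geq 2$ and real numbers~$d_2$, $d_3$, \dots, the following
  are equivalent:
  \begin{enumerate}
  \item[(i)] there is a compact topological packing graph~$G$
    with~$\alpha(G) = a$ and $\Delta_k(G) = d_k$ for all~$k \geq 2$;

  \item[(ii)] there is such a graph whose finite induced subgraphs are, up to
    isomorphism, exactly the complements of the finite chordal graphs with
    clique number at most~$a$;

  \item[(iii)] $d_2 \geq d_3 \geq \cdots$ and~$d_k = a$ for all~$k > a$.
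  \end{enumerate}
\end{theorem}

\begin{theorem}%
  \label{thm:lasserre}
  For every integer~$a \geq 2$ and every~$\lambda \geq 1$ there is a compact
  topological packing graph~$G$ with chordal complement such
  that~$\alpha(G) = a$ and~$\las_t(G) \geq \lambda$ for all~$t \leq a/2$.
\end{theorem}

The range of~$t$ cannot be enlarged, since~$\las_t(G) = \alpha(G)$ as soon
as~$t > \alpha(G)/2$; see Appendix~\ref{sec:half}.

For a compact subset~$\Omega$ of a Euclidean space, let~$G_\Omega$ be the
packing graph on~$\Omega$ in which~$x$ and~$y$ are adjacent
if~$0 < \|x - y\| < 1$.  Its independent sets are the packings of balls of
diameter~$1$ with centers in~$\Omega$.

\begin{theorem}%
  \label{thm:convex}
  For every integer~$k \geq 2$ and every~$\lambda \geq 1$ there is a convex
  body~$\Omega$ in a finite-dimensional Euclidean space such
  that~$\alpha(G_\Omega) = 4^k$, every finite subset of~$\Omega$ can be covered
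  by~$4^k$ cliques of~$G_\Omega$, and
  \[
    \Delta_k(G_\Omega) \geq \lambda\qquad\text{and}\qquad
    \las_{\lfloor k/2\rfloor}(G_\Omega) \geq \lambda.
  \]
\end{theorem}

All three theorems rest on the construction of~\S\ref{sec:models}.  The first
two are proved in~\S\ref{sec:perfect} and the third in~\S\ref{sec:convex}.

\subsection{An upper bound for~\texorpdfstring{$\Delta_k$}{the k-point bound}}

The exact values in Theorem~\ref{thm:profile} require the following lemma.  With
a single part it gives~$\Delta_k(G) = \alpha(G)$ for~$k > \alpha(G)$, one step
earlier than in~\cite{BekkerO2023}.  The argument for~(a) is a variant of the
moment computation in~\cite[\S5]{BekkerO2023}.

\begin{lemma}%
  \label{lem:upper}
  Let~$k \geq 2$ and~$d \geq 1$.  Let~$G$ be a compact topological packing graph
  whose vertex set is partitioned into finitely many nonempty open sets, with
  vertices in different parts always adjacent.  Suppose that each part~$W$
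  satisfies one of the following:
  \begin{enumerate}
  \item[(a)] $\alpha(G[W]) \leq \min\{d, k-1\}$;

  \item[(b)] for every~$\epsilon > 0$ there are positive integers~$m$, $r$
    with~$m/r \leq d + \epsilon$ and a locally constant map~$\psi$ from~$W$ to
    the $r$-subsets of~$[m]$ that sends distinct nonadjacent vertices to
    disjoint sets.
  \end{enumerate}
  Then~$\Delta_k(G) \leq d$.
\end{lemma}

\begin{proof}
Let~$\nu$ be feasible and write
$\rho_j(W) = j!\, \nu(\{\, I \in \stb_{=j} : I \subseteq W\,\})$.  Every nonempty
independent set lies in a single part.  We claim that each part~$W$ satisfies
\begin{equation}%
  \label{eq:part}
  \rho_1(W) + \rho_2(W) \leq d \rho_1(W).
\end{equation}
Fix~$W$ and abbreviate~$\rho_j = \rho_j(W)$.  For~$z \in \R$,
let~$g_z\colon \stb_1 \to \R$ be~$-z$ at~$\emptyset$ and~$1$ elsewhere.

Suppose~(a) holds.  Put~$a = \alpha(G[W])$
and~$\eta_j = (a-j)\rho_j - \rho_{j+1}$, so~$\eta_a = 0$.
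For~$1 \leq j \leq a - 1$, let~$F(S, T, Q) = g_a(S) g_a(T)$ if~$Q \subseteq W$
and~$|Q| = j$, and let~$F$ vanish elsewhere.  Since~$j \leq k - 2$, this is an
admissible function, and
\[
  0 \leq j! \int \Bcal_k F\, d\nu
  = (a-j)^2 \rho_j + (1 - 2(a-j))\rho_{j+1} + \rho_{j+2}
  = (a-j)\eta_j - \eta_{j+1}.
\]
Downward induction gives~$\eta_1 \geq 0$, which implies~\eqref{eq:part}.

Suppose~(b) holds.  Let
$F(\{x\}, \{y\}, \emptyset) = |\psi(x) \cap \psi(y)| - r^2/m$ for~$x$,
$y \in W$, and let~$F$ vanish elsewhere.  This is the Gram kernel of the
vectors~$\one_{\psi(x)} - (r/m)\one \in \R^m$, so~$F$ is admissible.
Hence~$r\rho_1 - (r^2/m)(\rho_1 + \rho_2) \geq 0$, and~\eqref{eq:part} follows
as~$\epsilon \to 0$.

Finally, take~$z = \rho_1(V) = \nu(\stb_{=1})$.
Let~$F(S, T, \emptyset) = g_z(S) g_z(T)$, and let~$F$ vanish
for~$Q \neq \emptyset$.  This gives~$z^2 \leq \rho_1(V) + \rho_2(V)$.  Summing
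\eqref{eq:part} over the parts we get~$z^2 \leq dz$.
\end{proof}


\section{Local models}%
\label{sec:models}

Fix integers~$n > k \geq 2$ and call the elements of~$[n]$ \defi{classes}.  We
use a set~$P$ of \defi{sites}, with a subset~$P_i \subseteq P$ for each class,
in one of two ways:
\begin{itemize}
\item in the \defi{vertex layout},~$P = [n]$ and~$P_i = \{i\}$;
\item in the \defi{edge layout},~$P$ is the edge set of the complete graph
  on~$[n]$ and~$P_i$ is the set of edges at~$i$.
\end{itemize}
In both cases a site lies in at most two of the~$P_i$.
Write~$P_J = \bigcup_{i \in J} P_i$, and call a set of sites \defi{small} if it
is contained in~$P_J$ for some~$J \in \sub{[n]}{k}$.  Any two sites form a small
set.

A \defi{model}~$\Mcal$ consists of a compact metrizable space~$X_e$ for each
site~$e$ and a probability measure~$\mu_\sigma$ on~$\prod_{e \in \sigma} X_e$
for each small set~$\sigma$, such that~$\mu_\tau$ is a marginal of~$\mu_\sigma$
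whenever~$\tau \subseteq \sigma$.  It is \defi{finite} if all~$X_e$ are finite,
and \defi{trivial} if they are singletons.  For~$J \in \sub{[n]}{k}$ we
write~$x_J$ for a random element with law~$\mu_{P_J}$.  Its restrictions
to~$P_A$ and~$P_i$, for~$A \subseteq J$ and~$i \in J$, are~$x_A$ and~$x_i$.  The
expectation~$\Ex$ of any expression involving at most~$k$ classes is then well
defined.

The elements of the disjoint union of the~$X_e$ are the \defi{points}
of~$\Mcal$.  They form a graph~$\Gamma(\Mcal)$, in which~$x \in X_e$
and~$y \in X_{e'}$ are adjacent if~$e \neq e'$
and~$(x, y) \in \supp \mu_{\{e, e'\}}$.

A \defi{refinement} of a finite model~$\Mcal$ is a finite model~$\Mcal'$
together with maps $X'_e \to X_e$ that push each~$\mu'_\sigma$ forward
to~$\mu_\sigma$.  We say that a point lies \defi{above} its image.  These maps
form a graph homomorphism~$\Gamma(\Mcal') \to \Gamma(\Mcal)$.

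\subsection{Positivity}

Fix~$\lambda \geq 1$ and put~$p = \lambda/n$.  By \defi{weights} we mean
positive numbers~$w_0$, \dots,~$w_k$ with~$w_0 = 1$, $w_1 = p$,
and~$w_{j+1} \leq p w_j$ for all~$j < k$.

Fix weights and a finite model.  Let~$Q \subseteq [n]$ and~$t \geq 0$ be such
that~$|Q| + 2t \leq k$.  A \defi{$(Q, t)$-family} is a collection~$f = (f_A)$,
indexed by~$A \in \sub{[n] \setminus Q}{t}$, in which~$f_A$ is a real function
of~$x_{Q \cup A}$.  Set
\[
  \Ecal_Q(f) = \sum_{A, B} w_{|Q \cup A \cup B|}\, \Ex[f_A f_B]
  \qquad\text{and}\qquad
  \|f\|_Q^2 = \sum_A w_{|Q \cup A|}\, \Ex[f_A^2].
\]
Given an integer~$1 \leq s \leq k/2$ and~$\delta > 0$, the model is
\defi{$(s, \delta)$-positive} if
\begin{equation}%
  \label{eq:positive}
  \Ecal_Q(f) \geq (s - t)\delta \|f\|_Q^2
  \qquad\text{for every $(Q, t)$-family~$f$ with~$t \leq s$.}
\end{equation}
The margin required in~\eqref{eq:positive} grows as~$t$ decreases.  This is what
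will allow us to refine a model indefinitely.

\begin{lemma}%
  \label{lem:start}
  In either layout, the trivial model is
  \begin{enumerate}
  \item[(i)] $(1, 1)$-positive for the weights~$w_j = (\lambda)_j / (n)_j$,
    if~$k \leq \lambda \leq n$;

  \item[(ii)] $(s, \delta)$-positive for the weights~$w_j = p^j$,
    with~$s = \lfloor k/2 \rfloor$ and~$\delta = (s 4^s \exp\lambda)^{-1}$,
    if~$n \geq 2\lambda$.
  \end{enumerate}
\end{lemma}

The weights in~(i) are those of Grigoriev's knapsack
functional~\cite{Grigoriev2001a}.

\begin{proof}
In the trivial model each~$f_A$ is a number.  In~(i) only~$t = 1$ needs an
argument.  With~$q = |Q|$, $n' = n - q$, $\lambda' = \lambda - q$,
and~$\Sigma = \sum_{i \notin Q} f_{\{i\}}$, comparing coefficients gives
\[
  \frac{\Ecal_Q(f)}{w_q} = \Bigl(f_\emptyset + \frac{\lambda'}{n'}\Sigma\Bigr)^2
  + \frac{\lambda'(n' - \lambda')}{n'(n'-1)}
  \Bigl(\sum_{i \notin Q} f_{\{i\}}^2 - \frac{\Sigma^2}{n'}\Bigr) \geq 0.
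\]

For~(ii), let~$\xi_i$ be independent Bernoulli variables with mean~$p$, and
define numbers~$g_B$ for~$|B| \leq t$ by
\[
  \sum_A f_A \prod_{i \in A} \xi_i = \sum_B g_B \prod_{i \in B} (\xi_i - p).
\]
The second moment of this variable is
$p^{-|Q|}\Ecal_Q(f) = \sum_B (p(1-p))^{|B|} g_B^2$.  We have
$f_A = \sum_{B \supseteq A} (-p)^{|B \setminus A|} g_B$
and~$(1+p)^n \leq \exp\lambda$, so the Cauchy--Schwarz inequality gives
$f_A^2 \leq \exp(\lambda) \sum_{B \supseteq A} p^{|B \setminus A|} g_B^2$.
Since~$p \leq 1/2$,
\[
  p^{-|Q|}\|f\|_Q^2 \leq \exp(\lambda) \sum_B (2p)^{|B|} g_B^2
  \leq 4^t \exp(\lambda)\, p^{-|Q|}\Ecal_Q(f).
\]
Hence~$\Ecal_Q(f) \geq s\delta\|f\|_Q^2$.
\end{proof}

In both cases~$\delta$ does not depend on~$n$.  So for large~$n$ we have
\begin{equation}%
  \label{eq:large-n}
  2^{k+2} \exp(\lambda) \sqrt{p} \leq \delta.
\end{equation}

\subsection{Removing an obstruction}

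An \defi{obstruction} of a finite model~$\Ncal$ is a set~$C$ of points that
induces in~$\Gamma(\Ncal)$ either a cycle of length at least~$4$, or a clique
whose sites form a minimal nonsmall set.  A \defi{lift} of~$C$ to a refinement
is a choice of one point above each element of~$C$ such that the points chosen
above adjacent elements are adjacent.

\begin{lemma}%
  \label{lem:obstruction}
  Let~$C$ be an obstruction.
  \begin{enumerate}
  \item[(i)] Each point of~$C$ is equal or adjacent to fewer than~$2^{k+1}$
    points of~$C$.

  \item[(ii)] If~$K \subseteq C$ is a clique whose sites form a small set, then
    each point of~$K$ has a neighbor in~$C \setminus K$.
  \end{enumerate}
\end{lemma}

\begin{proof}
Both statements are clear for a cycle, since its cliques have at most two
points.  If~$C$ is a clique, then~(ii) holds because~$K \neq C$.

For~(i) it now suffices to show that a set~$\sigma$ of sites that cannot be
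covered by~$j$ of the sets~$P_i$ has a subset with the same property and fewer
than~$2^{j+1}$ elements.  Pick~$e \in \sigma$.  If~$j = 0$, take~$\{e\}$.
Otherwise, for each of the at most two classes~$i$ with~$e \in P_i$, induction
gives a subset of~$\sigma \setminus P_i$ with fewer than~$2^j$ elements that
cannot be covered by~$j-1$ of the sets.  Take the union of these subsets
and~$\{e\}$.
\end{proof}

\begin{lemma}%
  \label{lem:twist}
  Assume~\eqref{eq:large-n}.  If~$C$ is an obstruction of a finite model~$\Ncal$
  and if~$\Mcal$ is an $(s, \delta)$-positive refinement of~$\Ncal$,
  then~$\Mcal$ has an $(s, \delta)$-positive refinement~$\Mcal'$ to which~$C$
  does not lift.
\end{lemma}

\begin{proof}
Let~$H$ be the subgraph of~$\Gamma(\Ncal)$ induced by~$C$, and
fix~$b\colon C \to \F_2$ with $\sum_c b(c) = 1$.  For~$K \subseteq C$,
let~$\Lambda_K$ be the set of $\F_2$-valued functions~$z$ on the edges of~$H$
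that meet~$K$ such that, for every~$c \in K$, the values of~$z$ on the edges
at~$c$ add up to~$b(c)$.  The set~$\Lambda_\emptyset$ has one element.

Let~$K$ be a clique whose sites form a small set and let~$c \in K$.  By
Lemma~\ref{lem:obstruction}, some edge at~$c$ misses~$K \setminus \{c\}$, so all
elements of~$\Lambda_{K \setminus \{c\}}$ have the same positive number of
extensions to~$\Lambda_K$.  By induction,~$\Lambda_K$ is nonempty, and its
uniform distribution restricts to the uniform distribution on~$\Lambda_{K'}$ for
all~$K' \subseteq K$.

For a tuple~$x$ of points of~$\Mcal$, let~$K(x)$ be the set of all~$c \in C$
such that some coordinate of~$x$ lies above~$c$.  If~$x \in \supp\mu_\sigma$,
then~$K(x)$ is a clique whose sites form a small set.  Put
\[
  X'_e = \{\, (x, z) : x \in X_e,\ z \in \Lambda_{K(x)}\,\}.
\]
To sample from~$\mu'_\sigma$, draw~$x$ from~$\mu_\sigma$, draw~$z$ uniformly
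from~$\Lambda_{K(x)}$, and attach to each coordinate of~$x$ the corresponding
restriction of~$z$.  By the previous paragraph this defines a model~$\Mcal'$,
which refines~$\Mcal$.  The restrictions determine~$z$, so we can write the
random elements of~$\Mcal'$ as~$(x_J, z_J)$.  For~$J \subseteq J'$
with~$|J'| \leq k$ we have:
\begin{equation}%
  \label{eq:local}
  \text{given~$x_{J'}$, the variable~$z_J$ is uniform on~$\Lambda_{K(x_J)}$.}
\end{equation}

In a lift of~$C$, the functions attached to the two ends of an edge of~$H$ would
agree on that edge.  Adding the parity equations over~$c \in C$ would then count
each edge twice and give~$0 = 1$.  So~$C$ does not lift, and it remains to
prove~\eqref{eq:positive} for~$\Mcal'$.

Call a $(Q, t)$-family~$f$ of~$\Mcal'$ \defi{old} if each~$f_A$ depends only
on~$(x_{Q \cup A}, z_Q)$.  Old families satisfy~\eqref{eq:positive}.  Indeed,
both sides split into sums over the values~$(\bar x, \bar z)$ of~$(x_Q, z_Q)$.
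By~\eqref{eq:local}, the terms for~$(\bar x, \bar z)$
are~$|\Lambda_{K(\bar x)}|^{-1}$ times the two sides of~\eqref{eq:positive} for
the family~$f_A(x_{Q \cup A}, \bar z)\one[x_Q = \bar x]$ of~$\Mcal$.

Now let~$f$ be any $(Q, t)$-family of~$\Mcal'$ with~$t \leq s$.  As is done for
lifts of graphs~\cite{BiluL2006}, we split off the old part: set
\[
  g_A = \Ex[f_A \mid x_{Q \cup A}, z_Q]\qquad\text{and}\qquad h_A = f_A - g_A.
\]
By~\eqref{eq:local} we have~$\Ex[h_A \mid x_{Q \cup A \cup B}, z_Q] = 0$,
whence~$\Ex[h_A g_B] = 0$ for all~$A$ and~$B$.
So~$\Ecal_Q(f) = \Ecal_Q(g) + \Ecal_Q(h)$
and~$\|f\|_Q^2 = \|g\|_Q^2 + \|h\|_Q^2$.  Since~$g$ is old, we only have to
prove~\eqref{eq:positive} for~$h$.

Call a class~$i \notin Q$ \defi{marked} if some coordinate of~$x_i$ with site
outside~$P_Q$ lies above a point of~$C$; this event depends only on~$x_i$.
Let~$S(A)$ be the set of marked classes in~$A$.
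Then~$K(x_{Q \cup A}) = K(x_{Q \cup S(A)})$, and
so~$z_{Q \cup A} = z_{Q \cup S(A)}$.  In particular,~$h_A$ vanishes
when~$S(A) = \emptyset$.

For nonempty~$S \in \sub{[n] \setminus Q}{t}$, define
\[
  h^S_{A \setminus S} = h_A \one[S(A) = S]\qquad\text{for~$A \supseteq S$.}
\]
By the previous paragraph,~$h^S$ is an old $(Q \cup S, t - |S|)$-family, and
$\sum_S \|h^S\|^2_{Q \cup S} = \|h\|_Q^2$.  Since~$|S| \geq 1$, we get
\begin{equation}%
  \label{eq:diagonal}
  \begin{split}
    \sum_{A, B} w_{|Q \cup A \cup B|}\, \Ex\bigl[h_A h_B \one[S(A) = S(B)]\bigr]
    &= \sum_S \Ecal_{Q \cup S}(h^S)\\
    &\geq (s - t + 1)\delta \|h\|_Q^2.
  \end{split}
\end{equation}

If~$S(A) \neq S(B)$, then~$A \setminus B$ or~$B \setminus A$ contains a marked
class.  By symmetry and the Cauchy--Schwarz inequality,~$\Ecal_Q(h)$ therefore
differs from the left side of~\eqref{eq:diagonal} by at
most~$2(\Sigma_1 \Sigma_2)^{1/2}$, where
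\[
  \Sigma_1 = \sum_{A, B} w_{|Q \cup A \cup B|}\,
  \Ex\bigl[h_A^2 \one[S(B \setminus A) \neq \emptyset]\bigr],\qquad
  \Sigma_2 = \sum_{A, B} w_{|Q \cup A \cup B|}\, \Ex[h_B^2].
\]
For fixed~$A$ there are at most~$2^t$ choices for~$B \cap A$, and
$w_{|Q \cup A \cup B|} \leq p^{|B \setminus A|} w_{|Q \cup A|}$.  Hence, for any
set~$Z$ of classes,
\begin{align}
  \sum_B w_{|Q \cup A \cup B|}
  &\leq 2^t \exp(\lambda)\, w_{|Q \cup A|},\label{eq:count-all}\\
  \sum_{B : (B \setminus A) \cap Z \neq \emptyset} w_{|Q \cup A \cup B|}
  &\leq |Z| p\, 2^t \exp(\lambda)\, w_{|Q \cup A|}.\label{eq:count-z}
\end{align}
Exchanging~$A$ and~$B$ in~\eqref{eq:count-all}
gives~$\Sigma_2 \leq 2^t \exp(\lambda) \|h\|_Q^2$.

To bound~$\Sigma_1$, fix~$A$ and a value of~$(x_{Q \cup A}, z_{Q \cup A})$
with~$h_A \neq 0$.  Then~$A$ contains a marked class, so we can
pick~$c \in K(x_{Q \cup A})$.  Let~$Z$ consist of the classes~$i$ for
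which~$P_i$ contains the site of~$c$ or of a neighbor of~$c$ in~$H$.  This set
does not depend on~$B$, and~$|Z| \leq 2^{k+2}$ by Lemma~\ref{lem:obstruction}.
For every~$B$, the set~$K(x_{Q \cup A \cup B})$ is almost surely a clique
containing~$c$, so all marked classes of~$B$ lie in~$Z$.
Now~\eqref{eq:count-z} gives
$\Sigma_1 \leq 2^{k+2} p\, 2^t \exp(\lambda) \|h\|_Q^2$.

Since~$t \leq k/2$, assumption~\eqref{eq:large-n} yields
\[
  2(\Sigma_1 \Sigma_2)^{1/2} \leq 2^{k+2} \exp(\lambda) \sqrt{p}\, \|h\|_Q^2
  \leq \delta \|h\|_Q^2.
\]
Together with~\eqref{eq:diagonal} this shows
that~$\Ecal_Q(h) \geq (s-t)\delta\|h\|_Q^2$.
\end{proof}

\subsection{Passing to the limit}

A \defi{tower} is a sequence~$\Mcal_0$, $\Mcal_1$, \dots\ of finite
$(s, \delta)$-positive models, each refining the one before, such that no
obstruction of~$\Mcal_j$ lifts to~$\Mcal_{j+1}$.  If~\eqref{eq:large-n} holds,
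then every finite $(s, \delta)$-positive model starts a tower.  Indeed, we
get~$\Mcal_{j+1}$ by applying Lemma~\ref{lem:twist} once for each of the
finitely many obstructions of~$\Mcal_j$, since an obstruction that does not lift
to a model does not lift to its refinements either.

The \defi{limit} of a tower is the model whose space~$X_e$ is the inverse limit
of the spaces at~$e$, with the measures given by Kolmogorov's extension theorem.
Let~$\Gamma$ be its graph.  A tuple lies in~$\supp\mu_\sigma$ if and only if its
image in every~$\Mcal_j$ has positive probability.  So two points are adjacent
in~$\Gamma$ if and only if their images are adjacent in every~$\Gamma(\Mcal_j)$.

\begin{lemma}%
  \label{lem:chordal}
  The graph~$\Gamma$ is chordal, and the sites of each of its cliques form a
  small set.
\end{lemma}

\begin{proof}
Otherwise~$\Gamma$ has an induced cycle of length at least~$4$ or a clique whose
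sites form a minimal nonsmall set.  For large~$j$, this finite graph is mapped
isomorphically onto an induced subgraph of~$\Gamma(\Mcal_j)$, which is then an
obstruction.  Its image in~$\Mcal_{j+1}$ is a lift of this obstruction, a
contradiction.
\end{proof}

We now define the \defi{packing graph of the tower}.  Its vertex set is the
disjoint union of the spaces~$V_i = \supp\mu_{P_i}$ of the limit, and each~$V_i$
is a clique.  For~$i \neq j$, vertices~$x \in V_i$ and~$y \in V_j$ are
\textsl{nonadjacent} if and only if
\begin{itemize}
\item in the vertex layout, they are adjacent in~$\Gamma$;
\item in the edge layout, they have the same coordinate at the site~$\{i, j\}$.
\end{itemize}
Both conditions are closed, so this is a compact packing graph
by~\S\ref{sec:packing}.  If~$x_J$ lies in~$\supp\mu_{P_J}$,
then~$\flatten{x_J} = \{\, x_i : i \in J\,\}$ is an independent set of
cardinality~$|J|$.

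\begin{lemma}%
  \label{lem:lower}
  If~$G$ is the packing graph of a tower, then~$\Delta_k(G) \geq \lambda$
  and $\las_s(G) \geq \lambda$.
\end{lemma}

\begin{proof}
Let~$\nu$ be the sum over~$J \in \sub{[n]}{k}$ of~$w_{|J|}$ times the law
of~$\flatten{x_J}$.  This is a nonnegative Radon measure on~$\stb_k$
with~$\nu(\{\emptyset\}) = 1$ and~$\nu(\stb_{=1}) = np = \lambda$.

Let~$t \leq s$ and~$Q \subseteq [n]$ satisfy~$|Q| + 2t \leq k$.
Let~$F\colon \stb_t^2 \times \stb_{|Q|} \to \R$ be continuous and positive
semidefinite in its first two arguments.  We claim that
\begin{equation}%
  \label{eq:feasible}
  \sum_{A, B \in \sub{[n]}{t}} w_{|Q \cup A \cup B|}\,
  \Ex\bigl[F(\flatten{x_A}, \flatten{x_B}, \flatten{x_Q})\bigr] \geq 0.
\end{equation}
The claim implies the lemma.  Indeed,~$\int \Bcal_k F\, d\nu$ is the sum
over~$Q \in \sub{[n]}{k-2}$ of these expressions with~$t = 1$,
and~$\int_{\stb_{2s}} \Acal_s F\, d\nu$ is the expression with~$Q = \emptyset$
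and~$t = s$.

Fix~$j$.  For each~$J$, group the elements of~$\supp\mu_{P_J}$ by their image
in~$\Mcal_j$ and choose a representative of each group.  In~\eqref{eq:feasible},
replace each of~$x_A$, $x_B$, and~$x_Q$ by its representative.
As~$j \to \infty$, the representatives of an element converge to it, so by
bounded convergence it is enough to prove the modified inequality.

Now only finitely many values of~$F$ occur.  For each value of the third
argument they form a positive-semidefinite matrix, which is a sum of
positive-semidefinite matrices of rank one.  The modified left side is therefore
a finite sum of terms
\[
  \sum_{A, B \in \sub{[n]}{t}} w_{|Q \cup A \cup B|}\, \Ex[\phi_A \phi_B],
\]
where~$\phi_A$ depends only on the image of~$x_{Q \cup A}$ in~$\Mcal_j$.  Such a
term equals~$\Ecal_Q(f)$ for the $(Q, t)$-family of~$\Mcal_j$ given
by~$f_D = \sum_{A : A \setminus Q = D} \phi_A$, so it is nonnegative.
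\end{proof}


\section{Graphs with perfect finite subgraphs}%
\label{sec:perfect}

In this section we use the vertex layout.  The complement of the packing graph
of a tower is then an induced subgraph of~$\Gamma$, and a set of sites is small
exactly when it has at most~$k$ elements.  By Lemma~\ref{lem:chordal}, the
packing graph has chordal complement and independence number at most~$k$.  The
sets~$\flatten{x_J}$ show that the independence number equals~$k$.

\begin{proof}[Proof of Theorem~\ref{thm:lasserre}]
Take~$k = a$ and the weights of Lemma~\ref{lem:start}(ii), with~$n$ large enough
for that lemma and for~\eqref{eq:large-n}.  Build a tower on the trivial model
and apply Lemma~\ref{lem:lower}.
\end{proof}

To prescribe the value of the $k$-point bound we need a second kind of
refinement.  For a finite model~$\Mcal$ and~$m \geq kr$,
let~$\Mcal \times \KG(m, r)$ be the refinement obtained by attaching to
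each~$x_i$ an $r$-subset~$\psi_i$ of~$[m]$.  For~$|J| \leq k$, the
tuple~$(\psi_i)_{i \in J}$ is independent of~$x_J$ and uniform among the tuples
of pairwise disjoint sets.

\begin{lemma}%
  \label{lem:kneser}
  For the weights of Lemma~\ref{lem:start}(i), if~$\Mcal$ is $(1, 1)$-positive
  and if $m/r \geq \lambda$, then~$\Mcal \times \KG(m, r)$ is
  $(1, 1)$-positive.
\end{lemma}

\begin{proof}
Let~$f$ be a $(Q, 1)$-family and put~$q = |Q|$; we must show
that~$\Ecal_Q(f) \geq 0$.  We may condition on the sets~$\psi_i$
with~$i \in Q$.  For distinct~$i$, $j \notin Q$, the pair~$(\psi_i, \psi_j)$ is
then a uniformly random ordered edge of a copy of~$\KG(m - qr, r)$.  Take a
basis of eigenfunctions~$u$ of this graph that contains the constant
function~$\one$ and is orthonormal for the uniform probability measure.
Since~$m/r \geq \lambda$, the normalized eigenvalues satisfy
\begin{equation}%
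  \label{eq:eigen}
  -1/(\lambda - q - 1) \leq \theta_u \leq 1.
\end{equation}

Write~$f_{\{i\}} = \sum_u g^u_{\{i\}} u(\psi_i)$, where each~$g^u$ is a
$(Q, 1)$-family of~$\Mcal$; we set~$g^{\one}_\emptyset = f_\emptyset$
and~$g^u_\emptyset = 0$ for~$u \neq \one$.  Then
\[
  \Ecal_Q(f) = \Ecal_Q(g^{\one})
  + \sum_{u \neq \one} \bigl(\|g^u\|_Q^2 + \theta_u R_u\bigr),
  \qquad\text{where }
  R_u = w_{q+2} \sum_{i \neq j} \Ex[g^u_{\{i\}} g^u_{\{j\}}].
\]
The first term is nonnegative.  For~$u \neq \one$ we
have~$R_u = \Ecal_Q(g^u) - \|g^u\|_Q^2 \geq -\|g^u\|_Q^2$.  From the
inequality~$2yz \leq y^2 + z^2$ and the identity
$(n - q - 1) w_{q+2} = (\lambda - q - 1) w_{q+1}$ we also
get~$R_u \leq (\lambda - q - 1)\|g^u\|_Q^2$.  By~\eqref{eq:eigen}, it follows
that~$\theta_u R_u \geq -\|g^u\|_Q^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:profile}]
Clearly~(ii) implies~(i).  Monotonicity and Lemma~\ref{lem:upper}, applied with
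a single part and~$d = a$, show that~(i) implies~(iii).  So assume~(iii).

Fix~$2 \leq k \leq a$.  Take~$\lambda = d_k$, which is at least~$k$, and the
weights of Lemma~\ref{lem:start}(i), with~$n$ large enough for that lemma and
for~\eqref{eq:large-n}.  Build a tower on the trivial model as follows: to
get~$\Mcal_j$, remove the obstructions of~$\Mcal_{j-1}$ by
Lemma~\ref{lem:twist} and then multiply by~$\KG(\lceil j\lambda \rceil, j)$, as
Lemma~\ref{lem:kneser} allows.  Let~$G_k$ be the packing graph of this tower.
It has chordal complement and independence number~$k$,
and~$\Delta_k(G_k) \geq d_k$ by Lemma~\ref{lem:lower}.  The sets attached at the
successive stages show that~$G_k$ satisfies condition~(b) of
Lemma~\ref{lem:upper} for every~$d \geq d_k$.

One more graph is needed to fix the finite subgraphs.  Take the disjoint union
of all finite chordal graphs with clique number at most~$a$, one from each
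isomorphism class, and color it properly with~$a$ colors.  Replace each color
class by its one-point compactification, and join the~$a$ new vertices to each
other and to nothing else.  The result is chordal.  Its components are finite,
so the edges between two color classes accumulate only at the edge between the
two new vertices.  Its complement~$G_1$ is therefore a compact packing graph.
The coloring shows that~$G_1$ satisfies condition~(b), with~$m = a$
and~$r = 1$, for every~$d \geq a$.

Let~$G$ be the disjoint union of~$G_1$, \dots,~$G_a$ with all edges between
different parts added.  This is a compact packing graph.  Its complement is
chordal with clique number~$a$, and because of~$G_1$ its finite induced
subgraphs are those listed in~(ii).

For~$k > a$ we have already seen that~$\Delta_k(G) = a$.  For~$2 \leq k \leq a$
we have~$\Delta_k(G) \geq \Delta_k(G_k) \geq d_k$.  For the reverse inequality,
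apply Lemma~\ref{lem:upper} with~$d = d_k$.  The parts~$G_j$ with~$2 \leq j < k$
satisfy~(a).  The part~$G_1$ satisfies~(b), and so do the parts~$G_j$
with~$j \geq k$, since~$d_j \leq d_k$.
\end{proof}


\section{Packings in convex bodies}%
\label{sec:convex}

We now use the edge layout.  Nonadjacency between two classes is then given by a
single equation, which will let us realize the graph in finite dimension.  The
complement of the packing graph need not be chordal, but the chordality
of~$\Gamma$ still gives small clique covers.

\begin{lemma}%
  \label{lem:cover}
  In the packing graph of a tower in the edge layout, every finite set of
  vertices can be covered by~$4^k$ cliques.
\end{lemma}

\begin{proof}
A \defi{labeling} of a set of sites gives each of them, seen as an edge of the
complete graph on~$[n]$, an orientation and a color in~$[2k]$.  It is
\defi{good} if no class has an incoming and an outgoing edge of the same color.

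If~$|J| < 2k$ and~$i \notin J$, then every good labeling of~$P_J$ extends to a
good labeling of~$P_{J \cup \{i\}}$.  Indeed, the new edges are~$\{i, l\}$
for~$l \notin J \cup \{i\}$.  Only~$|J|$ edges at~$l$ are labeled, so we can
give~$\{i, l\}$ a color not yet used at~$l$.  Orient it toward~$i$ if some edge
of~$P_J$ of this color enters~$i$, and away from~$i$ otherwise.

Let~$U$ be a finite set of vertices and let~$Y$ be the set of points that occur
as their coordinates.  By Lemma~\ref{lem:chordal}, the graph~$\Gamma[Y]$ has a
clique tree, and for each node~$\beta$ there is~$J_\beta \in \sub{[n]}{k}$ such
that the sites of~$\beta$ lie in~$P_{J_\beta}$.  We choose a good labeling of
each~$P_{J_\beta}$, starting with an arbitrary one at a root.  If~$\beta'$ is a
child of~$\beta$, we extend the labeling of~$P_{J_\beta}$
to~$P_{J_\beta \cup J_{\beta'}}$, one class at a time, and restrict the result
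to~$P_{J_{\beta'}}$.  The labelings at adjacent nodes then agree wherever both
are defined.

Give each point of~$Y$ the label that its site has at a node containing the
point.  These nodes form a subtree, so the label is well defined.  The
coordinates of a vertex~$x \in U \cap V_i$ form a clique of~$\Gamma$, because~$x$
lies in~$\supp\mu_{P_i}$.  They are thus contained in one node, and so their
labels form a good labeling of~$P_i$.  Let~$c(x) \subseteq [2k]$ be the set of
colors of the edges that leave~$i$ in this labeling.

If~$x \in U \cap V_i$ and~$y \in U \cap V_j$ are distinct and nonadjacent, then
they share the point at the site~$\{i, j\}$.  Say this point has color~$\gamma$
and is oriented from~$i$ to~$j$.  Then~$\gamma \in c(x)$, while goodness
gives~$\gamma \notin c(y)$.  So each of the at most~$4^k$ fibers of~$c$ is a
clique.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
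Take the weights of Lemma~\ref{lem:start}(ii), with~$n$ large enough for that
lemma and for~\eqref{eq:large-n}.  Let~$G = (V, E)$ be the packing graph of a
tower on the trivial model.

Each~$X_e$ is a closed subset of a countable product of finite sets, so it
embeds in the Cantor set.  Hence there is a continuous injection~$u_e$
from~$X_e$ to the unit vectors of~$\R^2$ with positive coordinates.
Define~$\iota\colon V \to (\R^2)^P$ as follows.  For~$x \in V_i$ with
coordinates~$x(e)$, $e \in P_i$, set
\[
  \iota(x)_e = \begin{cases}
    u_e(x(e))&\text{if~$e = \{i, j\}$ with~$i < j$,}\\
    -u_e(x(e))&\text{if~$e = \{i, j\}$ with~$i > j$,}\\
    0&\text{if~$i \notin e$.}
  \end{cases}
\]
This map is continuous and injective, hence a homeomorphism onto its image,
and $\|\iota(x)\|^2 = n - 1$ for all~$x$.

If~$x$ and~$y$ belong to the same class, then~$\iota(x) \cdot \iota(y) > 0$.
If~$x \in V_i$ and~$y \in V_j$ with~$i \neq j$, then for~$e = \{i, j\}$ we have
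\[
  \iota(x) \cdot \iota(y) = -u_e(x(e)) \cdot u_e(y(e)) \geq -1,
\]
with equality if and only if~$x(e) = y(e)$.
So~$\|\iota(x) - \iota(y)\|^2 \leq 2n$ for all~$x$, $y \in V$, with equality
exactly for the distinct nonadjacent pairs.

Enlarge the space by~$4^k$ orthogonal directions, and let~$N$ consist of one
vector of length~$\sqrt{n}$ in each of them.  Two elements of~$N$ are at squared
distance~$2n$, and each is at squared distance~$2n - 1$ from all of~$\iota(V)$.
Scale everything by~$(2n)^{-1/2}$ and let~$\Omega$ be the convex hull
of~$\iota(V) \cup N$, which is a convex body in its affine hull.  Then~$G$ is a
compact induced subgraph of~$G_\Omega$, so Lemma~\ref{lem:lower} gives the two
lower bounds.

Let~$x = \sum_i a_i x_i$ and~$y = \sum_j b_j y_j$ be convex combinations, with
positive coefficients, of elements of~$\iota(V) \cup N$.
Then~$x - y = \sum_{i,j} a_i b_j (x_i - y_j)$ has norm at most~$1$.  Equality
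forces all differences~$x_i - y_j$ to coincide, and then~$x$ and~$y$ lie
in~$\iota(V) \cup N$.  So every pair of distinct nonadjacent vertices
of~$G_\Omega$ lies in~$\iota(V)$ or in~$N$.

Given a finite subset of~$\Omega$, cover its part in~$\iota(V)$ by~$4^k$ cliques
using Lemma~\ref{lem:cover}, add one element of~$N$ to each clique, and add the
remaining vertices to any clique.  This is the required cover.  Since~$N$ is
independent,~$\alpha(G_\Omega) = 4^k$.
\end{proof}

The dimension of~$\Omega$ grows with~$k$ and~$\lambda$.  The construction does
not decide whether one fixed dimension has a gap at every step, nor whether
there is a gap for spherical codes on the whole sphere.


\appendix

\section{Convergence of the Lasserre hierarchy}%
\label{sec:half}

De Laat and Vallentin~\cite[Theorem~2]{LaatV2015} proved
that~$\las_t(G) = \alpha(G)$ for~$t \geq \alpha(G)$.  To see that
Theorem~\ref{thm:lasserre} is sharp we need that about half as many steps
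suffice.  The argument is elementary, but we know of no reference for it.

\begin{theorem}
  If~$G$ is a compact topological packing graph and~$2t > \alpha(G)$,
  then~$\las_t(G) = \alpha(G)$.
\end{theorem}

\begin{proof}
Put~$a = \alpha(G)$ and let~$\nu$ be feasible for~$\las_t(G)$.  Define a linear
functional~$L$ on the real polynomials in~$z$ of degree at most~$2t$
by~$L\bigl(\binom{z}{j}\bigr) = \nu(\stb_{=j})$.  A polynomial that vanishes
at~$0$, \dots,~$a$ is a combination of the~$\binom{z}{j}$ with~$j > a$, so~$L$
maps it to~$0$.

Given~$g(z) = \sum_{j \leq t} c_j \binom{z}{j}$, consider the
kernel~$F(S, T) = c_{|S|} c_{|T|}$.  We have $(\Acal_t F)(I) = \gamma_{|I|}$,
where~$\gamma_j$ is the sum of~$c_{|S|} c_{|T|}$ over all~$S$,
$T \in \sub{[j]}{t}$ with union~$[j]$.  Grouping the pairs of subsets of a
$z$-element set by their union gives~$g(z)^2 = \sum_j \gamma_j \binom{z}{j}$.
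Hence~$L(g^2) = \int \Acal_t F\, d\nu \geq 0$.  A nonnegative univariate
polynomial is a sum of squares, so~$L$ is nonnegative on all such polynomials of
degree at most~$2t$.

Let~$b = 2t - 1 \geq a$.  We have~$(y)_b \geq b!$ for~$y \geq b$.  We also
have~$(y)_b \leq b!$ for~$y \leq b$: if~$y \leq 0$, then~$(y)_b \leq 0$
since~$b$ is odd, and if~$y \in [i, i+1]$ for an integer~$0 \leq i < b$,
then~$|(y)_b| \leq (i+1)!\,(b-1-i)! \leq b!$.  So the polynomial
\[
  (z - a)\bigl((z + b - a)_b - b!\bigr)
\]
of degree~$2t$ is nonnegative on~$\R$.  Since~$(z - a)(z + b - a)_b$ vanishes
at~$0$, \dots,~$a$, applying~$L$ gives~$b!\,(a - \nu(\stb_{=1})) \geq 0$.
\end{proof}


\end{document}
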